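# Sharp Convergence Radii for Interpolated SQP with Poor Hessian Approximation on a Class of Convex-over-Nonlinear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Quadratic Programming (SQP) can be made to converge locally with a poor Hessian approximation by interpolating its step with a feasibility step. This paper determines how close to the solution such a method must start. We consider costs that are strongly convex functions, with condition number $\kappa$, of residuals that vanish at the solution. The residuals and constraints together are assumed to have a square, well-conditioned and Lipschitz Jacobian on a given ball. The Hessian approximations are bounded, uniformly positive definite on the linearized constraints, and change by at most a constant times the step length. For small interpolation coefficients, we prove that the iterates stay in the ball and converge from any distance below $c/\sqrt{\log\kappa}$, whereas earlier guarantees shrink like a power of $\kappa$. An example with a nonquadratic cost shows that this order is optimal for every coefficient, even with the identity approximation. For each weighted least squares problem in the class, the worst-case radius over Hessian approximations with large enough constants has order $1/\sqrt{\nu}$, where $\nu$ counts the dyadic scales among the weights.

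## I. INTRODUCTION

SQP solves a nonlinear program through a sequence of quadratic subproblems [2]. The Hessian of the Lagrangian is often replaced by a cheaper matrix, and full steps may then fail to converge however close to the solution they start. Nguyen, Lazar and Butler [1] addressed this by interpolating the SQP step with a feasibility step. Their assumptions allow any bounded approximations $B_k$ that are uniformly positive definite on the linearized constraints and satisfy $\|B_k-B_{k-1}\|\le\beta_3|x_k-x_{k-1}|$. The choice $B_k=I$ gives the first-order methods of [3], [4], and related landing methods are studied in [5].

The local rate of such methods is well understood [4], [6], but much less is known about the region in which they converge. The radius given in [1, Theorem IV.4] is proportional to one minus a contraction factor. It is therefore $O(1/\kappa)$ when the approximation leaves a condition number $\kappa$ uncorrected, and the proof in [4] has the same limitation. For unconstrained least squares, [7, Theorem 2.1] gives a radius of order $\kappa^{-1/2}$, as does the usual sublevel set argument. We know of no larger guarantee for the problems considered here.

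This paper finds the correct order for convex-over-nonlinear costs $\phi(R(x))$, a structure common in SQP [6], [8]. We assume that $R$ vanishes at the solution, that $R$ and the constraints form a well-conditioned local change of coordinates, and that $\phi$ has condition number $\kappa$. The radius is the largest initial distance from which the iterates converge without leaving the ball on which these assumptions hold. There are three results.

1. For small interpolation coefficients, the radius is at least $c/\sqrt{\log\kappa}$. For weighted least squares it is at least $c/\sqrt\nu$, where $\nu$ is the number of dyadic intervals containing an eigenvalue of the weight matrix (Theorem IV.3).
2. For *every* weighted least squares problem in the class and every coefficient, some history-dependent approximations satisfying the assumptions of [1] limit the radius to $C/\sqrt\nu$ (Theorem V.1). If the Lipschitz condition on $B_k$ is relaxed to a Hölder condition, the radius becomes exponentially small in $\nu$ (Corollary V.2).
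3. For a suitable nonquadratic $\phi$, the radius is at most $C/\sqrt{\log\kappa}$ for every coefficient, even with $B_k=I$ (Theorem V.4).

The closest earlier estimate is due to Gupta, Balakrishnan and Ramdas [9]. They showed that gradient descent on a convex quadratic in dimension $n$ has worst-case path length of order $\min\{\sqrt n,\sqrt{\log\kappa}\}$ times the initial distance. Proposition IV.2 is a counterpart for a varying metric and nonlinear constraints, and our first example uses their idea of spreading the initial error over many spectral scales. Measuring distance in the current metric is standard [10], but there the summability of the metric changes is assumed. Here it depends on the path length, which depends on the metric in turn. Our second example turns the iterate through successive coordinate planes, an idea from the counterexamples of Baillon [11] and Hundal [12]. Those examples do not increase the distance to the solution.

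Section II fixes the notation and Section III states the method and the assumptions. Section IV proves the guaranteed radius. Section V constructs the examples, and Section VI concludes.

## II. NOTATION

The 2-norm of a vector is $|x|$, its $i$-th element is $x_{[i]}$, and $\|\cdot\|$ is the induced matrix norm. We write $t_+=\max\{t,0\}$ and $\Delta x_k=x_{k+1}-x_k$. A prime denotes a derivative or Jacobian, and $A^+$ is the Moore–Penrose inverse. The set $\mathcal D$ is the closed unit ball centred at the origin.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the numbers $\beta$ and $\gamma$ introduced below. In particular, they do not depend on the dimension, on $\kappa$, or on the interpolation coefficient.

## III. THE INTERPOLATED SQP METHOD

We consider the following problem, with its solution placed at the origin.

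**Problem III.1.**
$$\min_{x\in\mathbb R^n}\ F_1(x):=\phi(R(x))\quad\text{subject to}\quad F_2(x)=0,$$
where $F_2$ takes values in $\mathbb R^m$ and $R$ takes values in $\mathbb R^{n-m}$.

**Assumption III.2.** There are $\kappa\ge2$ and $\beta\ge1$ such that:

- (i) $\phi$ is $1/\kappa$-strongly convex, $\nabla\phi$ is 1-Lipschitz, and $\min\phi=\phi(0)=0$;
- (ii) the map $\Psi=(R,F_2)$ satisfies $\Psi(0)=0$, and on $\mathcal D$ its Jacobian is $\beta$-Lipschitz with $\|\Psi'\|\le\beta$ and $\|(\Psi')^{-1}\|\le\beta$.

The *least squares case* is $\phi(u)=\frac12u^TWu$ with $\kappa^{-1}I\preceq W\preceq I$. In this case, let $\nu$ be the number of intervals $(q/2,q]$, $q\in\{1,\frac12,\frac14,\dots\}$, that contain an eigenvalue of $W$. Then
$$\nu\le\min\{n-m,\ 1+\log_2\kappa\}.$$
For general $\phi$, set $\nu=1+\lceil\log_2\kappa\rceil$.

Let $J_{1|k}=F_1'(x_k)$ and $J_{2|k}=F_2'(x_k)$. For a coefficient $\alpha\in(0,1)$, the iteration of [1] can be written as
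$$\Delta x_k=\alpha s_k-J_{2|k}^+F_2(x_k),\qquad s_k=\arg\min_{J_{2|k}s=0}\ \tfrac12s^TB_ks+J_{1|k}s. \tag{1}$$
Adding a linear combination of the constraints to the cost does not change (1), so such costs are covered as well.

The next assumption collects Assumptions III.3, III.4 and IV.2 of [1].

**Assumption III.3.** There is a $\gamma\ge1$ such that, as long as the iterates lie in $\mathcal D$, the symmetric matrices $B_k$ satisfy:

- (a) $s^TB_ks\ge|s|^2/\gamma$ whenever $J_{2|k}s=0$;
- (b) $\|B_k\|\le\gamma$;
- (c) $\|B_k-B_{k-1}\|\le\gamma|x_k-x_{k-1}|$.

A run of (1) satisfying this assumption is called *admissible*. The *convergence radius* $r(\alpha)$ is the supremum of the $r\in[0,1]$ such that every admissible run with $|x_0|<r$ stays in $\mathcal D$ and converges to $0$.

Staying in $\mathcal D$ is part of the definition because nothing is assumed elsewhere. If a given run leaves $\mathcal D$, the data can be changed near its first outside iterate so that this iterate is a non-optimal Karush–Kuhn–Tucker (KKT) point, where (1) stops.

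**Remark III.4.** The Jacobian $\Psi'$ must be square for a radius larger than $\kappa^{-1/2}$ to be possible in general. Take $F_2=x_{[2]}$ on $\mathbb R^2$, put $y=\sqrt\kappa\,x_{[1]}$, and let
$$R=\big(x_{[1]},\ 3(1-\cos y)/\kappa\big),\qquad W=\mathrm{diag}(1/\kappa,1).$$
The Jacobian is uniformly well conditioned and Lipschitz, but it has one extra row. The derivative of the cost is proportional to $y+9(1-\cos y)\sin y$, which vanishes between $\pi$ and $3\pi/2$. Hence there is a second KKT point at distance $O(\kappa^{-1/2})$.

## IV. GUARANTEED RADIUS OF CONVERGENCE

This section proves that $r(\alpha)\ge c/\sqrt\nu$. The argument does not use the convergence theorem of [1]. Define
$$u_k=R(x_k),\quad v_k=F_2(x_k),\quad f_k=\phi(u_k),\quad g_k=\nabla\phi(u_k),$$
$$\Phi_k=f_k+|v_k|,\qquad z_k=\alpha|g_k|^2+|v_k|.$$
Let $Z_k$ consist of the first $n-m$ columns of $\Psi'(x_k)^{-1}$, and put $H_k=Z_k^TB_kZ_k$.

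**Proposition IV.1.** *Under Assumptions III.2 and III.3(a),(b), if $x_k\in\mathcal D$, then $cI\preceq H_k\preceq CI$ and*
$$|\Delta x_k|\le C(\alpha|g_k|+|v_k|)\le C|x_k|. \tag{2}$$
*If also $x_{k+1}\in\mathcal D$, then*
$$u_{k+1}=u_k-\alpha H_k^{-1}g_k+e_k,\qquad |e_k|\le C(\alpha^2|g_k|^2+|v_k|), \tag{3}$$
$$|v_{k+1}|\le C(\alpha^2|g_k|^2+|v_k|^2). \tag{4}$$
*Under (c), moreover, $\|H_{k+1}-H_k\|\le C|\Delta x_k|$.*

*Proof.* The columns of $Z_k$ span the null space of $J_{2|k}$, and $R'(x_k)Z_k=I$. Hence $J_{1|k}Z_k=g_k^T$ and $s_k=-Z_kH_k^{-1}g_k$. The singular values of $Z_k$ lie in $[1/\beta,\beta]$, which gives the bounds on $H_k$.

The last $m$ columns of $\Psi'(x_k)^{-1}$ form a right inverse of $J_{2|k}$, so $\|J_{2|k}^+\|\le\beta$. Together with $|g_k|\le|u_k|$ and $|\Psi(x_k)|\le\beta|x_k|$, this proves (2). Taylor's formula, with remainder at most $\beta|\Delta x_k|^2/2$, gives (3) and (4). The last claim holds because $(\Psi')^{-1}$ is Lipschitz. ∎

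On the ball $|x|\le1/(2\beta^2)$ we have $\|\Psi'(x)-\Psi'(0)\|\le1/(2\beta)$, and therefore
$$|x|\le2\beta|\Psi(x)|. \tag{5}$$
Choose $\rho>0$ so small that $|x_k|\le\rho$ puts both $x_k$ and $x_{k+1}$ in this ball. For $|x_k|\le\rho$, equations (3) and (4) give
$$|g_k||e_k|+\tfrac12|\Delta u_k|^2+|v_{k+1}|\le C\alpha^2|g_k|^2+C\rho|v_k|. \tag{6}$$
Also $f_{k+1}\le f_k+g_k^T\Delta u_k+\frac12|\Delta u_k|^2$. Thus, for sufficiently small constants $\rho$ and $\alpha_0$, and for all $\alpha\le\alpha_0$,
$$\Phi_{k+1}\le\Phi_k-cz_k. \tag{7}$$

In the least squares case we need a variant of (7). Let $\Pi$ be a spectral projector of $W$, and put $\Phi_k^\Pi=\frac12u_k^T\Pi Wu_k+|v_k|$. By Young's inequality,
$$(\Pi g_k)^TH_k^{-1}g_k\ge c|g_k|^2-C|(I-\Pi)g_k|^2.$$
The same computation, again using (6), gives
$$\Phi^\Pi_{k+1}\le\Phi^\Pi_k-cz_k+C\alpha|(I-\Pi)g_k|^2. \tag{8}$$

The next proposition bounds the path length by the accumulated merit values.

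**Proposition IV.2.** *Consider an admissible run with $\alpha\le\alpha_0$, $|x_k|\le\rho$ for $k<T$, and $\Phi_0\le r^2\le1$. Put*
$$\ell=\sum_{k<T}|\Delta x_k|,\qquad D=\alpha\sum_{k<T}\Phi_k.$$
*Then $\ell^2\le C\nu(r^2+D)$.*

*Proof.* We define scales $q_1>\dots>q_\nu$ and put $q_0=1$, $q_{\nu+1}=0$. For each $i=0,\dots,\nu$ we find numbers $0\le\Phi_k^i\le\Phi_k$ such that
$$\Phi^i_{k+1}\le(1-c\alpha q_i)\Phi^i_k-cz_k+C\alpha q_{i+1}\Phi_k,\qquad c\le\tfrac12. \tag{9}$$

*Case 1: general $\phi$.* Take $q_i=2^{1-i}$ for $1\le i\le\nu$, and $\Phi_k^i=\Phi_k$. For $i<\nu$, (9) follows from (7) and $q_i\le2q_{i+1}$. For $i=\nu$, strong convexity gives $|g_k|^2\ge2f_k/\kappa$. Hence $z_k\ge\alpha q_\nu\Phi_k$, and (9) again follows from (7).

*Case 2: least squares.* Let $q_1,\dots,q_\nu$ be the right endpoints of the occupied dyadic intervals. Take $\Phi_k^i=\Phi_k^\Pi$, where $\Pi$ selects the eigenvalues greater than $q_{i+1}$. All selected eigenvalues exceed $q_i/2$, so $z_k\ge\alpha q_i\Phi_k^i$. Also $|(I-\Pi)g_k|^2\le2q_{i+1}f_k$. Thus (8) implies (9).

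In both cases, put $k_0=0$, $k_i=\lceil1/\alpha\rceil/q_i$ for $1\le i\le\nu$, and $k_{\nu+1}=\infty$. On the window $k_i\le k<k_{i+1}$, define $\omega_k$ by
$$1/\omega_k=\max\{q_i(1-c\alpha q_i)^{k-k_i},\ q_{i+1}\}.$$
Then $\omega_{k_i}=1/q_i$ and $q_{i+1}\omega_k\le1$. Within the window, $(1-c\alpha q_i)\omega_k\le\omega_{k-1}$. Multiply (9) by $\omega_k$, telescope in each window, and add the windows. This gives
$$c\sum_{k<T}\omega_kz_k\le\sum_{i:\,k_i<T}\frac{\Phi_{k_i}}{q_i}+CD.$$

For $i\ge1$ we have $\alpha(k_i-k_{i-1})\ge1/(2q_i)$. Since $\Phi_k$ is nonincreasing,
$$\frac{\Phi_{k_i}}{q_i}\le2\alpha\sum_{k_{i-1}\le k<k_i}\Phi_k.$$
Consequently $\sum_{k<T}\omega_kz_k\le C(r^2+D)$.

On each window, $\sum\alpha/\omega_k\le1/c+2$. The Cauchy–Schwarz inequality therefore yields
$$\Big(\sum_{k<T}\sqrt{\alpha z_k}\Big)^2\le C\nu(r^2+D).$$
Finally, $|\Delta x_k|\le C(\sqrt{\alpha z_k}+z_k)$ by (2), and $\sum z_k\le Cr^2$ by (7). ∎

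**Theorem IV.3.** *Let Assumption III.2 hold. There are $\alpha_0,c,C>0$, depending only on $\beta$ and $\gamma$, with the following property. Every admissible run with $\alpha\le\alpha_0$ and $|x_0|\le c/\sqrt\nu$ stays in $\mathcal D$, converges to $0$, and satisfies, for $k\ge1$,*
$$|x_k|\le C|x_0|,\qquad F_1(x_k)+|F_2(x_k)|\le C|x_0|^2\min\Big\{\frac1{\alpha k},\ \Big(1-\frac{c\alpha}{\kappa}\Big)^k\Big\}.$$

*Proof.* By (2) and (4), $|x_1|\le C|x_0|$ and $\Phi_1\le C|x_0|^2$. After discarding the first iterate, we may thus assume $|x_0|\le r$ and $\Phi_0\le r^2$, where $r$ is a constant multiple of the original initial distance.

Suppose that $|x_k|\le\rho$ for $k<T$, and let $X=\max_{k\le T}|x_k|$. Put $V_k=u_k^TH_ku_k$. Convexity gives $u_k^Tg_k\ge f_k$, so (3) implies
$$u_{k+1}^TH_ku_{k+1}\le V_k-2\alpha f_k+Cz_k\le V_k-2\alpha\Phi_k+Cz_k.$$
Replacing $H_k$ by $H_{k+1}$ on the left adds at most $CX^2|\Delta x_k|$. Now sum over $k$, and use (5), $|v_k|\le r^2$ and $\sum z_k\le Cr^2$. We obtain
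$$X^2+D\le C(r^2+X^2\ell). \tag{10}$$

Proposition IV.2 then gives $\ell^2\le C\nu(r^2+X^2\ell)$, and hence
$$\ell\le C(\sqrt\nu\,r+\nu X^2).$$
If $\sqrt\nu\max\{r,X\}$ is below a suitable constant $c_1$, the last term of (10) can be absorbed. In that event
$$X^2+D\le C_1^2r^2 \tag{11}$$
for a constant $C_1\ge1$.

By (2), $|x_{k+1}|\le C_2|x_k|$ for a constant $C_2\ge1$. Require $C_1r\le\rho$ and $C_1C_2r\sqrt\nu\le c_1$. If $|x_k|\le C_1r$ for $k<T$, then $X\le C_1C_2r$, so (11) applies and gives $|x_T|\le C_1r$. By induction, (11) holds for every $T$.

Monotonicity of $\Phi_k$ and the bound on $D$ give the rate $1/(\alpha k)$. The linear rate follows from (7) and $z_k\ge\alpha\Phi_k/\kappa$. Since $|u_k|^2\le2\kappa f_k$, inequality (5) shows that $x_k\to0$. ∎

For least squares, the radius is thus at least $c/\sqrt{n-m}$, however widely the weights are spread.

## V. EXAMPLES

This section shows in two ways that the order in Theorem IV.3 cannot be improved. The first applies to every least squares problem in the class. The second uses a constant Hessian approximation.

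### A. Every least squares problem

We use approximations of Gauss–Newton form with slowly drifting weights,
$$B_k=R'(x_k)^TP_k^{-1}R'(x_k),\qquad P_k=P_k^T,\quad\|P_k-I\|\le\eta\le\tfrac12. \tag{12}$$
They satisfy (a) and (b) with $\gamma=5\beta^2$, and $H_k=P_k^{-1}$. For constant $P_k$, the last term of (10) is absent and the radius is independent of $W$. The loss below is therefore caused entirely by the drift.

**Theorem V.1.** *Consider any least squares problem satisfying Assumption III.2, and let $\gamma\ge5\beta^2$ and $0<\eta\le\frac12$. There is a constant $C$, depending only on $\beta$ and $\eta$, such that*
$$r(\alpha)\le C/\sqrt\nu\qquad\text{for every }\alpha\in(0,1).$$
*For large $\nu$, this is shown by an admissible run of the form (12) that leaves $\mathcal D$.*

*Proof.* Constants in this proof depend on $\beta$ and $\eta$. Since $r(\alpha)\le1$, we may assume that $\nu$ is large.

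*1. The drifting weights.* Set $M=\lceil(256/\eta)^2\rceil$ and $\Xi=512\beta$. Let $N$ be the largest integer with $4M4^N\le\nu$, and put
$$L_j=4^{N+1-j},\qquad \xi_j=\Xi\,4^{j-N-1},\qquad d=1+M\sum_{j=1}^NL_j\le\frac\nu2.$$
Choose one eigenvalue $\lambda_i\in(q_i/2,q_i]$ from each of the $d$ lowest occupied dyadic intervals, with $q_1>\dots>q_d$. Then $q_1\le2^{-\nu/2}$. Work in an orthonormal eigenbasis of $W$ whose first $d$ vectors correspond to these eigenvalues.

Split $\{1,\dots,d\}$ into consecutive *blocks* $I_1,\dots,I_N$ and $I_{N+1}=\{d\}$. For $j\le N$, the block $I_j$ consists of $M$ consecutive *cells* of $L_j$ indices each.

Put $k_i=\lceil1/\alpha\rceil/(8q_i)$, and call the iterations $k_i\le k<2k_i$ *period $i$*. The periods are disjoint and ordered, and
$$\tfrac1{16}\le\alpha\lambda_ik_i\le\tfrac14. \tag{13}$$

Consider a cell of $I_j$. Let $a$ and $b$ be the normalized indicator vectors of this cell and of $I_{j+1}$. From the start of the cell's first period to the end of its last period, set
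$$P_k=I-\theta_k(ab^T+ba^T).$$
The scalar $\theta_k$ starts at $0$ and evolves as follows.

- In each period $i$ among the first $L_j/4$, it increases by $4\eta/(L_jk_i)$ per step.
- In the middle $L_j/2$ periods, it equals $\eta$.
- In each period $i$ among the last $L_j/4$, it decreases by $4\eta/(L_jk_i)$ per step.
- Between periods, it is constant.

At all other times, $P_k=I$. Thus $\sum_k\|P_{k+1}-P_k\|=2\eta MN$.

*2. Growth in the linear recursion.* Let
$$\bar u_{k+1}=(I-\alpha P_kW)\bar u_k,$$
where $\bar u_0$ equals $2\xi_1$ on $I_1$ and vanishes elsewhere. We claim that
$$\bar u_{k,[i]}\ge\xi_j\quad\text{throughout period }i,\text{ for all }i\in I_j. \tag{14}$$

The recursion matrices are entrywise nonnegative, with $i$-th diagonal entry $1-\alpha\lambda_i$. By (13), at least half of any amount placed in coordinate $i$ remains there until the end of period $i$. This proves (14) for $j=1$.

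Suppose that (14) holds for some $j\le N$. Since $|I_{j+1}|\le ML_j$, each middle period $i$ of a cell of $I_j$ adds at least
$$k_i\,\alpha\eta\,\frac{\lambda_i\xi_j}{\sqrt{L_j}\sqrt{ML_j}}\ge\frac{\eta\xi_j}{16L_j\sqrt M}$$
to every coordinate in $I_{j+1}$. There are $ML_j/2$ such periods, all of which precede the periods of $I_{j+1}$. Their total contribution is at least $\eta\xi_j\sqrt M/32\ge8\xi_j=2\xi_{j+1}$. This proves (14) by induction.

*3. Comparison with the nonlinear iteration.* We have $|\bar u_0|=2\Xi\sqrt M\,2^{-N}\le C/\sqrt\nu$. The map
$$x\mapsto x-\Psi'(0)^{-1}\big(\Psi(x)-(\bar u_0,0)\big)$$
is a contraction of the ball $|x|\le1/(2\beta^2)$ into itself. Its fixed point $x_0$ satisfies $\Psi(x_0)=(\bar u_0,0)$ and, by (5), $|x_0|\le C/\sqrt\nu$. Run (1) from $x_0$ with the matrices (12). The following estimates hold as long as the iterates are in $\mathcal D$.

Since $\alpha P_k\preceq\frac32I$, equation (3) gives
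$$f_{k+1}\le f_k-\tfrac18\alpha|g_k|^2+C(|g_k|+|v_k|)(\alpha^2|g_k|^2+|v_k|).$$
Fix a sufficiently small constant $\varepsilon>0$. By (4) and $|g_k|^2\le2f_k$, whenever $f_k+\varepsilon|v_k|$ is below a suitable constant, it decreases by at least $\alpha|g_k|^2/16+\varepsilon|v_k|/2$. Its initial value is at most $q_1|\bar u_0|^2\le2^{-\nu/2}$. Hence
$$\sum_k|e_k|\le C2^{-\nu/2}.$$

The matrix $I-\alpha P_kW$ is self-adjoint in the inner product defined by $P_k^{-1}$, and its spectrum lies in $[-\frac12,1]$. It is therefore nonexpansive in the associated norm. Passing to the norm defined by $P_{k+1}^{-1}$ costs a factor of at most $1+C\|P_{k+1}-P_k\|$. It follows that
$$|u_k-\bar u_k|\le Ce^{CMN}2^{-\nu/2}\le\xi_1/2, \tag{15}$$
where the last inequality uses $N=O(\log\nu)$.

*4. Admissibility and escape.* The two terms of (1) are orthogonal. For $k$ in period $i\in I_j$, equations (13)–(15) therefore give
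$$|\Delta x_k|\ge\alpha|s_k|\ge\frac{\alpha|P_kg_k|}{\beta}\ge\frac{\xi_j}{64\beta k_i}. \tag{16}$$
On the other hand,
$$\|P_{k+1}^{-1}-P_k^{-1}\|\le4\|P_{k+1}-P_k\|\le\frac8{L_jk_i}. \tag{17}$$
As $\xi_jL_j=512\beta$, the left side of (17) is at most $|\Delta x_k|$. Outside the periods it is zero. From (12),
$$\|B_{k+1}-B_k\|\le4\beta^2|\Delta x_k|+\beta^2\|P_{k+1}^{-1}-P_k^{-1}\|\le5\beta^2|\Delta x_k|, \tag{18}$$
so the run is admissible.

If it stayed in $\mathcal D$, then $|u_k|\le\beta$ for all $k$. But (14) and (15) give $u_{k,[d]}\ge\Xi/2>\beta$ in period $d$. The run must therefore leave $\mathcal D$. ∎

For $\gamma\ge5\beta^2$ and $\alpha\le\alpha_0$, Theorems IV.3 and V.1 give
$$\frac{c}{\sqrt\nu}\le r(\alpha)\le\frac{C}{\sqrt\nu}$$
for each individual least squares problem. The same construction shows that the exponent one in (c) cannot be lowered without a large loss.

**Corollary V.2.** *In the setting of Theorem V.1, replace (c) by $\|B_k-B_{k-1}\|\le\gamma|x_k-x_{k-1}|^\sigma$ with $0<\sigma<1$. Then $r(\alpha)\le Ce^{-c\nu}$ for every $\alpha\in(0,1)$, with constants depending only on $\beta$ and $\sigma$.*

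*Proof.* Repeat the construction with $\eta=\frac12$, $L_j=4$ for all $j$, and $N=\lfloor c_0\nu\rfloor$. Step 2 is unchanged, and now $|x_0|\le C4^{-N}$. For small $c_0$ and large $\nu$, we still have $d\le\nu/2$ and (15).

Equations (16) and (17) give $|\Delta x_k|\ge4^{-N}/k_i$ and $\|P_{k+1}^{-1}-P_k^{-1}\|\le2/k_i$. Since $k_i\ge2^{\nu/2}/8$, decreasing $c_0$ ensures that $2/k_i\le(4^{-N}/k_i)^\sigma$. By (2) and the merit bound in Step 3, every step has length at most one. The first inequality in (18) now gives the Hölder condition, and the run leaves $\mathcal D$ as before. ∎

### B. The identity Hessian approximation

We next show that drifting approximations are not needed when $\phi$ is nonquadratic. The cost will turn the iterate through a quarter circle in one coordinate plane after another. At distance $r$, a turn loses a fraction $O(1/K)$ of the distance, while the nonlinearity of $R$ gains a fraction of order $r$.

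In this subsection all constants are absolute. For a large integer $K$, put
$$\tau=2^{-K},\qquad\delta=2^{-7K},\qquad\rho_0=\tfrac1{100},\qquad\vartheta_l=\frac{\pi l}{2K}.$$
Let $\tau_l=\tau$ for $l<K$ and $\tau_K=0$. Define
$$h(y)=(y-\tau)_+^2,\qquad \psi(y,w)=\frac12\sum_{l=1}^K4^{-l}\big(y\sin\vartheta_l-w\cos\vartheta_l-\tau_l\big)_+^2,$$
and $G(y,w)=\psi(y,w+h(y))$. The following proposition describes one turn.

**Proposition V.3.** *There is a constant $C_0\ge14$ such that the following holds for all large $K$. Let $0<\epsilon\le\delta$, and let $\zeta_k=(y_k,w_k)$ satisfy*
$$\zeta_{k+1}=\zeta_k-\epsilon\nabla G(\zeta_k)+e_k\quad(k<T),\qquad\sum_{k<T}|e_k|\le\frac\tau8.$$
*Suppose that $y_0=r\ge C_0/K$, $|w_0|\le\tau/8$, and $|\zeta_k|\le\rho_0$ for $k\le T$. Then $y_k\ge-\tau/8$ for $k\le T$. If in addition $\epsilon T\ge2^{4K}$, then*
$$|y_T|\le\tau/4,\qquad w_T\ge r(1+r/12).$$

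*Proof.* At step $k$, put
$$t_l=\big(y_k\sin\vartheta_l-(w_k+h(y_k))\cos\vartheta_l-\tau_l\big)_+,\qquad l=0,\dots,K,$$
and
$$(a_k,b_k,\mu_k)=\epsilon\sum_{l=1}^K4^{-l}t_l\,(\sin\vartheta_l,\ \cos\vartheta_l,\ 1).$$
Then $0\le a_k,b_k\le\mu_k\le a_k+b_k$, and
$$\Delta\zeta_k=(-a_k+h'(y_k)b_k,\ b_k)+e_k. \tag{19}$$

In particular, $w_k\ge-\tau/4$. It follows that $t_0=0$ and $t_l\le(y_k)_+$ for every $l$. Thus $a_k\le(y_k)_+$, and (19) gives $y_k\ge-\tau/8$.

Let $Y=\max_{k\le T}|\zeta_k|$. Since $h'\le1$ on the ball, the first term of (19) increases $2w-y$ by at least $\mu_k$. Consequently
$$\sum_{k<T}\mu_k\le6Y. \tag{20}$$

Consecutive angles differ by $\pi/(2K)$, so $t_l\le t_{l-1}+4Y/K$ for large $K$. Hence $t_l^2\le t_{l-1}^2+8Yt_l/K$. Multiplying by $4^{-l}$, summing, and using $t_0=0$, we obtain
$$\epsilon\sum_{l=1}^K4^{-l}t_l(t_l+\tau_l)\le\frac{12Y}{K}\mu_k. \tag{21}$$

Put $\chi(y)=yh'(y)-h(y)=(y-\tau)_+(y+\tau)\ge0$. A direct calculation gives
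$$\zeta_k^T(\Delta\zeta_k-e_k)=\chi(y_k)b_k-\epsilon\sum_{l=1}^K4^{-l}t_l(t_l+\tau_l).$$
Moreover, $\mu_k\le\epsilon Y$, so $|\Delta\zeta_k|^2\le C(\epsilon Y\mu_k+Y|e_k|)$. Summing, and using (20) and (21), yields
$$|\zeta_k|^2=r^2+2\sum_{i<k}\chi(y_i)b_i+O(Y^2/K). \tag{22}$$
The middle term lies between $0$ and $12Y^3\le0.12Y^2$. For large $K$, we conclude that $Y\le2r$ and that $|\zeta_k|^2\ge\frac34r^2$ for all $k\le T$.

Now let $\epsilon T\ge2^{4K}$. The summand $l=K$ shows that $\mu_k\ge\epsilon4^{-K}(y_k)_+$. By (20), some $y_k$ is at most $2^{-2K}\le\tau/8$. While $y\le\tau$ we have $h'(y)=0$, so only the errors can increase $y$ after that time. Therefore $|y_T|\le\tau/4$, and so $w_T>r/2$.

Before $w_k$ first exceeds $r/2$, we have $y_k^2\ge r^2/2$ and $y_k\ge-\tau/8$, which imply $\chi(y_k)\ge r^2/3$. By (19), the corresponding $b_k$ sum to at least $r/3$. Equation (22) gives
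$$w_T^2\ge r^2+\tfrac29r^3-Cr^2/K.$$
For $C_0\ge45C$, the right side is at least $r^2(1+r/5)\ge r^2(1+r/12)^2$. ∎

**Theorem V.4.** *For every sufficiently large $\kappa$, there are a problem satisfying Assumption III.2 with $\beta=2$ and a feasible point $x_0$ with*
$$|x_0|\le C/\sqrt{\log\kappa}$$
*such that iteration (1) with $B_k=I$ leaves $\mathcal D$ for every $\alpha\in(0,1)$. The problem has one linear constraint and $O(\sqrt{\log\kappa})$ variables.*

*Proof.* Let $K$ be the largest integer with $\delta^{-(K+1)}=2^{7K(K+1)}\le\kappa$. Take $n=K+2$, $F_2(x)=x_{[n]}$, and
$$R_{[1]}(x)=x_{[1]},\qquad R_{[j+1]}(x)=x_{[j+1]}+h(x_{[j]})\quad(1\le j\le K),$$
$$\phi(u)=\sum_{j=1}^K\delta^j\psi(u_{[j]},u_{[j+1]})+\frac{\delta^{K+1}}2|u|^2. \tag{23}$$
The function $\phi$ satisfies Assumption III.2(i). On $|x|\le\rho_0$, the Jacobian $\Psi'$ is 2-Lipschitz and within $2\rho_0$ of the identity.

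We show that the iterates leave this ball. Replacing $\Psi(x)$ by $\Psi(\rho_0x)/\rho_0$ and $\phi(u)$ by $\phi(\rho_0u)/\rho_0^2$ then divides all iterates by $\rho_0$ and proves the theorem.

Let $x_0$ have first coordinate $C_0/K$ and all other coordinates zero. Iteration (1) is then gradient descent on $F_1$ with step $\alpha$. Suppose, for a contradiction, that $|x_k|\le\rho_0$ for all $k$.

Divide time into consecutive stages $j=1,\dots,K$, where stage $j$ has $\lceil2^{4K}/(\alpha\delta^j)\rceil$ steps. In stage $j$, let $e_k$ be the part of $\Delta x_k$ due to the terms of (23) with index greater than $j$ and to the final quadratic. Then $|e_k|\le C\alpha\delta^{j+1}$. Summed over all stages,
$$\sum|e_k|\le CK2^{-3K}\le\tau/8. \tag{24}$$
The terms with index at most $j$ involve only the first $j+1$ coordinates. Hence $|x_{[j+1]}|\le\tau/8$ at the start of stage $j$.

Let $r_j$ be the value of $x_{[j]}$ at that time. We claim that $r_j\ge C_0/K$, and that throughout stage $j$,
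$$|x_{[i]}|\le\tau/2\quad(i<j),\qquad x_{[j]}\ge-\tau/2. \tag{25}$$

While (25) holds, $h$ vanishes near $x_{[i]}$ for each $i<j$. In each term of (23) with index $i<j$, all summands with $l<K$ then have zero gradient. The only remaining summand is $\frac12\delta^i4^{-K}(x_{[i]})_+^2$. It affects only $x_{[i]}$ and cannot increase its absolute value. The term with index $j$ coincides locally with $\delta^jG(x_{[j]},x_{[j+1]})$.

Thus $(x_{[j]},x_{[j+1]})$ follows the recursion in Proposition V.3 with $\epsilon=\alpha\delta^j$. The first conclusion of that proposition preserves the second inequality in (25) at every step. The second conclusion gives
$$|x_{[j]}|\le\tau/4,\qquad r_{j+1}\ge r_j(1+r_j/12)$$
at the end of the stage, where $r_{j+1}$ is the final value of $x_{[j+1]}$. By (24), the errors subsequently add at most $\tau/8$ to $|x_{[j]}|$. The claim follows by induction on the steps and stages.

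Since $r_j\le1$, we have $1/r_{j+1}\le1/r_j-1/13$. After $K$ stages,
$$0<\frac1{r_{K+1}}\le\frac K{C_0}-\frac K{13}<0,$$
which is a contradiction. ∎

## VI. CONCLUSIONS

Under Assumptions III.2 and III.3, interpolated SQP with a small coefficient converges from distance $c/\sqrt{\log\kappa}$. No choice of coefficient improves this order over the class, even for the identity Hessian approximation. For each weighted least squares problem, with $\gamma\ge5\beta^2$ and a small coefficient, the radius has order $\nu^{-1/2}$. Weakening the Lipschitz condition on the approximations to a Hölder condition makes it exponentially small in $\nu$.

The first example uses history-dependent approximations, and the second uses a nonquadratic outer function. We make no sharpness claim for a quadratic outer function combined with a constant approximation. The constants have not been optimized.
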